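# Geometrically designed regression splines: A short proof of the variation diminishing error bound

Claude

*Autonomous unpublished manuscript*

## Summary

Kaishev et al. (2006) bound the distance between Schoenberg's variation diminishing spline approximation and the spline obtained by replacing its Greville sites with prescribed sites. They prove one theorem for knots which interlace the sites and, by a separate computation, a sharper one for knots which are averages of the sites. We obtain both theorems, for all orders $n\ge2$, by averaging the interlacing inequalities. The argument is a few lines long and has no case distinctions. It shows that the sharper bound holds for all interlacing knots, and an example shows that its constant is best possible in that class. As a supplement, we recover three of the four corollaries of Kaishev et al. (2006) and correct the constant in the fourth.

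**Keywords:** B-splines, Greville sites, knot averaging, variation diminishing approximation, modulus of continuity

## 1. Introduction.

Consider integers $p\ge n\ge2$ and sites $a=\xi_1<\dots<\xi_p=b$, with largest gap $h=\max_j(\xi_{j+1}-\xi_j)$. Let $N_{1,n},\dots,N_{p,n}$ be the B-splines of order $n$ on the knots

$$t_1=\dots=t_n=a<t_{n+1}<\dots<t_p<b=t_{p+1}=\dots=t_{p+n},\tag{1}$$

of which $k=p-n$ are internal. The Greville sites are

$$\xi_j^*=(t_{j+1}+\dots+t_{j+n-1})/(n-1),\qquad j=1,\dots,p.\tag{2}$$

For $g\in C[a,b]$, the problem is to compare the splines

$$V[g]=\sum_{j=1}^p g(\xi_j^*)N_{j,n},\qquad V^a[g]=\sum_{j=1}^p g(\xi_j)N_{j,n}.$$

The first is Schoenberg's variation diminishing spline (VDS) approximation. The second arises in the GeDS regression method of Kaishev et al. (2006, 2016), where $g$ is a piecewise linear fit with vertices over the $\xi_j$. If the two are close, then $V^a[g]$ nearly preserves the shape of that fit.

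Write $\|\cdot\|$ for the uniform norm on $[a,b]$ and $\omega$ for the modulus of continuity. Theorem 1 of Kaishev et al. (2006) gives $\|V[g]-V^a[g]\|\le(n-2)\,\omega(g;h)$ for *interlacing* knots,

$$\xi_{i+1}\le t_{i+n}\le\xi_{i+n-1},\qquad i=1,\dots,k,\tag{3}$$

the inequalities being assumed strict there when $n>2$. Their main result, Theorem 2, concerns the *averaged* knots used in GeDS,

$$t_{i+n}=(\xi_{i+1}+\dots+\xi_{i+n-1})/(n-1),\qquad i=1,\dots,k,\tag{4}$$

and states that

$$\|V[g]-V^a[g]\|\le\left\lceil\frac{(n-2)^2}{2(n-1)}\right\rceil\omega(g;h).\tag{5}$$

Their proof substitutes (4) into (2), expands and regroups the double sum, and estimates it in two cases according to its sign. The expansion is not valid near the end points, and those indices are left to the reader. We know of no simpler proof. All our comparisons refer to the 2006 report; we have not checked them against the journal article of 2016.

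The present proof starts from the observation that the constant in (5) equals $\lceil(n-2)/2\rceil$. Since $(n-2)/2$ is the mean of $0,1,\dots,n-2$, this constant comes from (3) alone, and the double sum need never be formed.

The other ingredients are not new. The reduction to $|\xi_j^*-\xi_j|$, the constant extension of the sites and the use of the subadditivity of $\omega$ all appear in Kaishev et al. (2006). The argument is also close in spirit to the classical estimates of spline approximation in terms of the knot spacing (De Boor 2001, Chapter XII). The rule (4) is De Boor's choice of knots for interpolation.

The paper is organized as follows. Section 2 lists the facts we use. Section 3 states the bound for interlacing knots, and Section 3.1 specializes it to averaged knots. Section 4 concludes, and the Appendix contains the proofs.

## 2. B-splines and the modulus of continuity.

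The proof of (5) uses only the following property of B-splines (De Boor 2001, Chapter IX).

**Property 1 (Partition of unity).** On $[a,b]$ we have $N_{j,n}\ge0$ and $\sum_jN_{j,n}=1$, where values at $b$ are left limits.

The modulus of continuity is $\omega(g;\delta)=\max\{|g(x)-g(y)|:x,y\in[a,b],\ |x-y|\le\delta\}$. Dividing an interval into $\lceil\lambda\rceil$ equal parts gives the second fact.

**Property 2 (Subadditivity).** For $\lambda\ge0$ we have $\omega(g;\lambda h)\le\lceil\lambda\rceil\,\omega(g;h)$.

The supplementary results also use that $N_{j,n}$ vanishes outside $[t_j,t_{j+n}]$, and the linear precision identity $\sum_j\xi_j^*N_{j,n}(x)=x$.

## 3. The error bound for interlacing knots.

**Theorem 1.** *Let the knots (1) satisfy (3). Then*

$$|\xi_j^*-\xi_j|\le\frac{n-2}{2}\,h,\qquad j=1,\dots,p,\tag{6}$$

*and, for every $g\in C[a,b]$,*

$$\|V[g]-V^a[g]\|\le\omega\Big(g;\frac{n-2}{2}\,h\Big)\le\left\lceil\frac{n-2}{2}\right\rceil\omega(g;h)=\left\lceil\frac{(n-2)^2}{2(n-1)}\right\rceil\omega(g;h).\tag{7}$$

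This contains Theorem 1 of Kaishev et al. (2006), since $\lceil(n-2)/2\rceil\le n-2$. Of the next two statements, the first halves the constant in their Corollary 1.1 and the second contains their Corollary 1.2.

**Corollary 1.1.** *Under (3), $\ \|x-\sum_j\xi_jN_{j,n}(x)\|\le(n-2)h/2$.*

**Corollary 1.2.** *Under (3), if $g$ is the polygon with vertices $(\xi_j,\alpha_j)$, then*

$$\|V[g]-V^a[g]\|\le\max_{|i-j|\le n-2}|\alpha_i-\alpha_j|.$$

*For $n=3$, the right-hand side can be replaced by $\frac12\max_j|\alpha_{j+1}-\alpha_j|$.*

**Remark 1.** For every $n\ge3$, equality can hold throughout (7), even when (3) is strict. Take $p=3n$, $\xi_j=j$, internal knots $t_m=m-\frac54$, and

$$g(x)=\lfloor x\rfloor+\min\{1,\,4(x-\lfloor x\rfloor)\}.$$

This function is continuous and nondecreasing, with $g(x+1)=g(x)+1$, so $\omega(g;h)=1$. For $n<j\le2n$ we have $\xi_j^*=j+\frac{n-2}{2}-\frac14$, and hence $g(\xi_j^*)-g(\xi_j)=\lceil(n-2)/2\rceil$. Only these indices contribute on $(t_{2n},t_{2n+1})$, so $V[g]-V^a[g]=\lceil(n-2)/2\rceil$ there.

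### 3.1. The averaged knots.

An average lies between its smallest and largest terms, so (4) implies (3). The main theorem of Kaishev et al. (2006) is therefore a special case of Theorem 1.

**Theorem 2.** *For the knots (4), the bound (5) holds for all $p\ge n\ge2$ and all $g\in C[a,b]$.*

The rest of this section concerns the two corollaries which accompany that theorem in the 2006 report. It plays no part in the proof of (5).

**Remark 2.** The original proof of (5) passes through the estimate

$$\|V[g]-V^a[g]\|\le\omega\Big(g;\frac{(n-2)^2}{2(n-1)}\,h\Big),\tag{8}$$

numbered (37) there. This estimate can fail because of the end points. Let $n=3$ and $3\le c<4$, and let $g$ be the polygon with sites $(0,c,8-c,8)$ and ordinates $(0,c,c,0)$. Rule (4) gives the single internal knot $4$, so the Greville sites are $(0,2,6,8)$. Since $N_{2,3}(4)=N_{3,3}(4)=\frac12$,

$$V^a[g](4)-V[g](4)=c-2.$$

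For $c=3$ this equals $1$, whereas the right-hand side of (8) is $\frac34$.

The same example contradicts Corollary 2.2 of the report, which asserts the bound $\frac14\max_j|\alpha_{j+1}-\alpha_j|$ for $n=3$. Letting $c\to4$ shows that the constant $\frac12$ of our Corollary 1.2 is the best possible replacement.

Corollary 2.1 of the report is also deduced there from (8). It is nevertheless true, and we give it a separate proof.

**Proposition 1.** *For the knots (4), $\ \|x-\sum_j\xi_jN_{j,n}(x)\|\le\dfrac{(n-2)^2}{2(n-1)}\,h$.*

## 4. Discussion and conclusions.

The bound (5) is a consequence of interlacing alone. It therefore covers every knot sequence admissible in the minimization problem of stage B of GeDS, and its constant is exact for that class. We do not claim that the constant is exact for the smaller class of averaged knots.

## Appendix

**Proof of Theorem 1.** Put $\xi_i=a$ for $i<1$ and $\xi_i=b$ for $i>p$, so that $0\le\xi_{i+1}-\xi_i\le h$ for all $i$. Every knot then satisfies

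$$\xi_{m-n+1}\le t_m\le\xi_{m-1}.\tag{9}$$

Indeed, this is (3) for the internal knots, while $t_m=a=\xi_{m-n+1}$ for $m\le n$ and $t_m=b=\xi_{m-1}$ for $m>p$. Taking $m=j+r$ gives

$$-(n-1-r)\,h\le t_{j+r}-\xi_j\le(r-1)\,h,\qquad r=1,\dots,n-1.$$

Average over $r$. Both $r-1$ and $n-1-r$ have mean $(n-2)/2$, so we obtain (6). By Properties 1 and 2,

$$\|V[g]-V^a[g]\|\le\max_j|g(\xi_j^*)-g(\xi_j)|\le\omega\Big(g;\frac{n-2}{2}\,h\Big)\le\left\lceil\frac{n-2}{2}\right\rceil\omega(g;h).$$

Finally, $\frac{n-2}{2}$ is a multiple of $\frac12$ and exceeds $\frac{(n-2)^2}{2(n-1)}$ by $\frac{n-2}{2(n-1)}\in[0,\frac12)$. The two numbers thus have the same ceiling. □

**Proof of Theorem 2.** The knots (4) satisfy (3), so (7) applies. □

The remaining proofs concern only the supplementary results.

**Proof of Corollary 1.1.** Take $g(x)=x$ in the first inequality of (7) and use linear precision. □

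**Proof of Corollary 1.2.** By (9), $\xi_{j-n+2}\le\xi_j^*\le\xi_{j+n-2}$. Hence $g(\xi_j^*)$ is a convex combination of ordinates $\alpha_i$ with $|i-j|\le n-2$, while $g(\xi_j)=\alpha_j$. For $n=3$, averaging (9) over $m=j+1,j+2$ gives

$$\tfrac12(\xi_{j-1}+\xi_j)\le\xi_j^*\le\tfrac12(\xi_j+\xi_{j+1}),$$

so $|g(\xi_j^*)-\alpha_j|\le\frac12\max_i|\alpha_{i+1}-\alpha_i|$. Both claims now follow from Property 1. □

**Proof of Proposition 1.** The case $n=2$ is Corollary 1.1, so let $d=n-1\ge2$. Normalize to $a=0$ and $h=1$, extend the sites as above, and put

$$h_i=\xi_{i+1}-\xi_i,\qquad e_j=\xi_j-\xi_j^*,\qquad E(x)=\sum_je_jN_{j,n}(x)=\sum_j\xi_jN_{j,n}(x)-x.$$

Reflection of $[a,b]$ preserves rule (4) and changes the sign of $E$. It therefore suffices to show that $E\le B:=(d-1)^2/(2d)$.

For $m>n$ we have

$$t_m\ge(\xi_{m-1}+\dots+\xi_{m-d})/d,\tag{10}$$

since either equality holds or $t_m=b$. Fix $j$ and let $\mu=\min\{j-1,d\}$. For $1\le r\le d-\mu$ we have $t_{j+r}=0$ and $\xi_j-t_{j+r}\le\mu$. For $d-\mu<r\le d$, (10) gives

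$$\xi_j-t_{j+r}\le\frac1d\sum_{s=1}^d\max\{s-r,0\}=\frac{(d-r)(d-r+1)}{2d}.$$

Averaging over $r$,

$$e_j\le c_\mu:=\frac{\mu(d-\mu)}{d}+\frac{\mu^3-\mu}{6d^2}.\tag{11}$$

*Orders $n\ge5$.* Here $c_d=(d^2-1)/(6d)\le B$. For $\mu<d$, using $\mu+1\le d$ and then $d\ge4$,

$$6d\,c_\mu\le\mu(6d-1-5\mu)\le(6d-1)^2/20\le3(d-1)^2=6dB.$$

Property 1 gives $E\le B$.

For the two remaining orders we use the knot insertion formula of Boehm (1980). After inserting an internal knot $\tau\in[t_m,t_{m+1})$, the coefficients of $E$ are $e_i'=e_i$ for $i\le m-d$, $\ e_i'=e_{i-1}$ for $i>m$, and

$$e_i'=(1-w_i)e_{i-1}+w_ie_i,\qquad w_i=\frac{\tau-t_i}{t_{i+d}-t_i},\qquad m-d<i\le m.$$

*Order $n=3$.* Here $B=\frac14$ and $e_1=e_p=0$. By (11), $e_2\le\frac12$ and $e_j\le\frac14$ for $j\ge3$. If $p=3$, then $N_{2,3}\le\frac12$ and we are done. Otherwise $t_4=h_1+h_2/2$ and $t_5\ge h_1+h_2$. With $c=1-h_2/2$, we get $e_2=h_1/2-h_2/4\le c/2$. Inserting $\tau=t_4$ gives

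$$e_3'=E(t_4)=h_2\Big(\frac{t_4}{t_5}-\frac12\Big)\le\frac{h_1h_2}{2(h_1+h_2)}\le\frac{h_2}{2(1+h_2)}\le c(1-c)\le\frac14.$$

On $[t_4,b]$, $E$ is a convex combination of $e_3',e_3,\dots,e_p$, so $E\le\frac14$. On $[0,t_4]$, with $u=x/t_4$,

$$E(x)=2u(1-u)\,e_2+u^2e_3'\le cu(1-cu)\le\tfrac14.$$

*Order $n=4$.* Here $B=\frac23$. By (11), $e_3\le\frac79$ and $e_j\le\frac23$ for $j\ne3$, so we may assume that $e_3>\frac23$. From (10),

$$3t_5\ge\xi_2+\xi_3+\xi_4,\qquad 3t_6\ge\xi_3+2\xi_4,\qquad t_7\ge\xi_4,$$

and hence

$$9e_2\le6h_1-2h_2,\qquad 9e_3\le3h_1+4h_2-3h_3,\qquad 9e_4\le h_2+3h_3.$$

It follows that $e_2+e_3\le\frac{11}{9}$, $\ e_3+e_4\le\frac89$ and $4\xi_3\ge9e_3>6$. By (9), $t_7\le\xi_3+3<3\xi_3\le3t_6$. Insert $\tau=t_6/2$, so that $w_3=\frac12$ and $\frac16\le w_4\le\frac12$. The only new coefficients involving $e_3$ are

$$e_3'=\frac{e_2+e_3}{2}\le\frac{11}{18},\qquad e_4'=(1-2w_4)e_3+w_4(e_3+e_4)\le\frac{7-6w_4}{9}\le\frac23.$$

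All new coefficients are thus at most $\frac23$, and so is $E$. □
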